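# Consensus as a Nash Equilibrium on Directed Networks: A Sharp Angle Condition for Multi-Issue Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open-loop differential game of opinion formation is studied on an arbitrary directed network whose agents hold opinions on $d$ issues. Influence weights are positive definite matrices, and stubbornness weights are positive definite or zero. Each agent is assigned the angle $\arcsin\frac{\kappa-1}{\kappa+1}$, where $\kappa$ is the largest condition number of its weights. If these angles add up to at most $\pi/2$ in every strongly connected component, the game has a unique Nash equilibrium on every horizon, and we determine exactly when it tends to a consensus. For $d\ge2$ the bound $\pi/2$ is best possible: on the complete graph, any positive angle bounds with a larger sum admit weights for which almost no initial profile has an equilibrium. For scalar weights we also bound the settling time by the square root of an explicit network quantity, with absolute constants. This bound has the correct order when stubbornness is uniform or the network has a leader.

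## I. Introduction

Whether a committee can settle several linked questions at once, and how long it needs to do so, depends on who listens to whom and on how each member trades one question against another. Such problems can be modeled by letting agents minimize their own costs, either one step at a time, as in [3], or over a whole time interval.

The second approach was taken by Niazi, Özgüler and Yıldız [1]. For a single issue, they obtain a unique Nash equilibrium when a Laplacian-like matrix is diagonalizable (their Proposition 1). They find its limit, a consensus criterion and the speed of convergence for the complete graph with equal parameters and for a star with a leader (their Theorems 1 and 2). They propose several issues as an extension.

The closest later work is that of Niazi and Özgüler [2], who formulate the multi-issue game. They show that a unique equilibrium exists exactly when $\cosh(T\sqrt Q)$ is nonsingular, where $T$ is the horizon and $Q$ is a block matrix assembled from all the weights. They also give the infinite-horizon trajectory when $Q$ is nonsingular and has no negative eigenvalue. For one issue, their criterion and Gershgorin's theorem already give existence on every graph. For several issues an equilibrium can fail to exist, and the criterion leaves open which individual weights guarantee one. Other variants of the game appear in [4]–[6]. Matrix-weighted Laplacians are well understood under symmetry [7]. Without symmetry, synchronization can fail [8], and recent sufficient conditions use dominance assumptions [9].

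We give a condition on the individual weights that involves no symmetry, balance or diagonalizability, and no restriction on the sizes of the weights.

- If the agents' angles sum to at most $\pi/2$ in each strongly connected component, we obtain existence, uniqueness, the limit profile and an exact consensus criterion (Theorem 1). This covers every single-issue game of [1].
- For two or more issues, the condition is also necessary for a guarantee on every graph whose components are spanned by two-way paths (Theorem 2 and Corollary 1).
- We bound the settling time on every network satisfying the condition. The constants are absolute for scalar weights, and polynomial in the number $n$ of agents if all angles are at most $\pi/2n$. A lower bound of the same order in the network quantity holds under uniform stubbornness or a leader (Theorem 3).

The main tool is an inequality of Bezdek and Schneider [10] on spherical convex bodies, which we apply to the normal cones of the polytope spanned by the blocks of an eigenvector. Studying the convex hull of an eigenvector's entries goes back to Dmitriev and Dynkin [12]. The angle of a matrix is due to Gustafson [13], and a related angular threshold occurs in cyclic pursuit [14].

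Section II describes the game, Section III states the results, Section IV gives examples and Section V concludes. Proofs are in the Appendix.

## II. The Multi-Issue Game

Let $G=(N,E)$ be a directed graph without loops, with $N=\{1,\dots,n\}$. An edge $(i,j)$ means that $i$ listens to $j$, and $\eta_i=\{j:(i,j)\in E\}$. Each edge carries a symmetric positive definite $d\times d$ matrix $W_{ij}$, which need not be related to $W_{ji}$. Each agent has a matrix $K_i$ that is either zero or symmetric positive definite. In the latter case the agent is *stubborn*.

Agent $i$ has opinion $x^i(t)\in\mathbb R^d$, with $x^i(0)=x_0^i$ and $\dot x^i=u^i$. It chooses $u^i\in L^2([0,T],\mathbb R^d)$ to minimize

$$
J^i=\frac12\int_0^T\Big(\sum_{j\in\eta_i}(x^i-x^j)'W_{ij}(x^i-x^j)+(x^i-x_0^i)'K_i(x^i-x_0^i)+|u^i|^2\Big)dt. \tag{1}
$$

Here a prime denotes transpose and $|\cdot|$ is the Euclidean norm. All equilibria are open-loop. The case $d=1$ is the game of [1].

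For profiles $z=(z^1,\dots,z^n)\in\mathbb R^{nd}$, define

$$
(Lz)^i=\sum_{j\in\eta_i}W_{ij}(z^i-z^j),\qquad K=\operatorname{diag}[K_1,\dots,K_n],\qquad Q=L+K,
$$

and put

$$
D(t)=\sum_{l\ge1}\frac{t^{2l}Q^{l-1}}{(2l)!},\qquad C(t)=I+QD(t)=\cosh(t\sqrt Q).
$$

The following reduction is essentially that of [2].

**Proposition 1.** *The Nash trajectories are exactly the solutions of*

$$
\ddot x=Qx-Kx_0,\qquad x(0)=x_0,\qquad \dot x(T)=0. \tag{2}
$$

*(i) If $Q$ has no negative real eigenvalue, there is exactly one for every $T$ and $x_0$.*

*(ii) If $-(\pi/2T)^2$ is an eigenvalue of $Q$, there is none for $x_0$ outside a certain hyperplane, and for no $x_0$ is there exactly one.*

For a positive definite matrix $A$ with condition number $\kappa=\lambda_{\max}/\lambda_{\min}$, let

$$
\theta(A)=\arcsin\frac{\kappa-1}{\kappa+1}\in[0,\pi/2).
$$

This is the largest angle through which $A$ turns a vector [13]. The *angle* $\theta_i$ of agent $i$ is the largest $\theta(A)$ among its nonzero weights $W_{ij}$ and $K_i$, and is zero if it has none. We call the weights *scalar* if they are all multiples of $I$, that is, if all $\theta_i=0$. Our condition is

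$$
\sum_{i\in S}\theta_i\le\frac\pi2\quad\text{for every strongly connected component }S\text{ of }G. \tag{3}
$$

It holds automatically for scalar weights, and for arbitrary weights on an acyclic graph.

## III. Nash Solutions on an Arbitrary Directed Network

A profile is a *full consensus* if its $n$ entries are equal. A strongly connected component is *free* if no edge leaves it and it contains no stubborn agent.

### A. Existence and consensus

**Theorem 1.** *Assume (3). For every $x_0$ there is a unique profile $\bar x$ with*

$$
Q\bar x=Kx_0,\qquad x_0-\bar x\in\operatorname{ran}Q. \tag{4}
$$

*For every $T>0$ the game has a unique Nash equilibrium, whose trajectory is*

$$
x(t)=\bar x+C(T-t)C(T)^{-1}(x_0-\bar x). \tag{5}
$$

*It has the following properties.*

*(i) The terminal profile $x(T)$ tends to $\bar x$ as $T\to\infty$.*

*(ii) On each free component $S$, the entries of $\bar x$ equal a common vector $c_S$ determined by the initial opinions in $S$. The profile $\bar x$ is a full consensus if and only if all the vectors $c_S$ and all the initial opinions of stubborn agents coincide.*

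*(iii) The profile $\bar x$ is a full consensus for every $x_0$ if and only if one of the following holds: nobody is stubborn and some agent is reachable from all agents, or exactly one agent is stubborn and it is reachable from all agents.*

*Remark 1.* Theorem 1 allows singular and non-diagonalizable $Q$. For $d=1$, the profile $\bar x$ is an equilibrium of the static game in [3].

*Remark 2.* For $d=1$, all opinions stay between $\min_i x_0^i$ and $\max_i x_0^i$ (see A1). The normalization to $[0,1]$ used in [1] is therefore automatically respected.

### B. Sharpness of the angle condition

Agents $1,\dots,m$ form a *two-way path* if $(i,i+1)$ and $(i+1,i)$ are edges for $1\le i<m$.

**Theorem 2.** *Let $d\ge2$ and $T>0$, and let agents $1,\dots,m$ form a two-way path in $G$. Suppose that $\vartheta_1,\dots,\vartheta_m\in(0,\pi/2)$ have sum greater than $\pi/2$. Then there are weights on $G$, with $\theta_i<\vartheta_i$ for $i\le m$ and $\theta_i=0$ for $i>m$, such that the game on $[0,T]$ has no Nash equilibrium for any $x_0$ outside a hyperplane.*

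Theorems 1 and 2 together give an exact threshold.

**Corollary 1.** *Let $d\ge2$, and suppose that each strongly connected component of $G$ has a two-way path through all its agents. Fix $\vartheta_1,\dots,\vartheta_n\in(0,\pi/2)$. A Nash equilibrium exists for all horizons, all initial profiles and all weights with $\theta_i\le\vartheta_i$ if and only if $\sum_{i\in S}\vartheta_i\le\pi/2$ for every component $S$.*

*In particular, on the complete graph with $n\ge2$ agents, a common bound $\kappa$ on the condition numbers guarantees an equilibrium if and only if*

$$
\kappa\le\kappa_n:=\frac{1+\sin(\pi/2n)}{1-\sin(\pi/2n)}.
$$

*Remark 3.* We have $\kappa_2=3+2\sqrt2$, $\kappa_3=3$ and $\kappa_n=1+\pi/n+O(n^{-2})$. The threshold is the same for every $d\ge2$. Thus an arbitrarily weak anisotropy can destroy the equilibrium in a large enough group.

### C. Settling time

Assume (3) and $E\ne\emptyset$. We use the norm $\|z\|=\max_i|z^i|$ and its operator norm. Let $X$ be the smallest $Q$-invariant subspace containing $\operatorname{ran}L$, and set

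$$
h=\|(Q|_X)^{-1}\|,\qquad M=\sup_{\mu>0}\mu\|(\mu I+Q)^{-1}\|.
$$

Both numbers are finite, as shown in A5.

**Theorem 3.** *Assume (3) and $E\neq\emptyset$, and let $c_0=3400$.*

*(i) For all $x_0$ and $0\le t\le T$,*

$$
\|x(t)-\bar x\|\le c_0M^3\exp\Big(-\frac{t}{26M\sqrt h}\Big)\|x_0-\bar x\|.
$$

*(ii) Suppose that $K=kI$ for some $k\ge0$, or that there is a leader, meaning an agent who listens to nobody and is reachable from all agents. Then for each $T$ there is an initial profile with $x_0\ne\bar x$ and*

$$
\|x(T)-\bar x\|\ge\Big(1-\frac{c_0M^3T^2}{2h}\Big)\|x_0-\bar x\|.
$$

*(iii) For scalar weights, $M=1$. If $\theta_i\le\pi/2n$ for all $i$, then $M\le1/\sin(\pi/2n)\le n$.*

*Remark 4.* Let $T_\delta$ be the least horizon beyond which $\|x(T)-\bar x\|\le\delta\|x_0-\bar x\|$ for all $x_0$. For scalar weights and $0<\delta\le1/2$,

$$
\sqrt{h/c_0}\le T_\delta\le26\sqrt h\,\log(c_0/\delta),
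$$

where the lower bound needs the hypothesis of (ii). Neither constant depends on $n$, the graph or the weights. We have not tried to optimize them.

## IV. Some Examples

All examples have $d=1$, and we write $w_{ij}$ and $k_i$ for the weights.

*The networks of [1].* On the complete graph with common parameters $w$ and $k$, the space $X$ consists of the profiles with zero sum, and $Q|_X=(k+nw)I$. On the star with leader $1$, we have $X=\{z:z^1=0\}$ and $Q|_X=\operatorname{diag}[k_i+w_{i1}]_{i\ge2}$. In both cases $x_0-\bar x=(Q|_X)^{-1}Lx_0$, and (5) reduces to the formulas in Theorems 1 and 2 of [1].

*An arbitrary network with a leader.* If $K=0$, then $(Q|_X)^{-1}$ is the Green matrix of the random walk that jumps from $i$ to $j$ at rate $w_{ij}$ and stops at the leader. Hence $h$ is the largest mean time to reach the leader, and $T_{1/2}$ has the order of its square root. On the one-way chain with unit weights, $h=n-1$. So $T_{1/2}$ has order $\sqrt n$, although every nonzero eigenvalue of $Q$ equals $1$.

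*Exact consensus in finite time.* The concluding section of [1] states that stubborn members rule out a full consensus on a finite interval. This does not extend to all directed networks. By (6) below,

$$
x(T)=C(T)^{-1}(I+D(T)K)x_0.
$$

Take the directed 3-cycle with unit weights, $k_1=k>0$ small, and $k_2=k_3=0$. Then $\det(I+D(T)K)=1+kD_{11}(T)$.

The eigenvalues of $Q$ are close to $0$ and $(3\pm\mathrm i\sqrt3)/2$, and the $(1,1)$ entries of its spectral projections are close to $1/3$. The nonreal pair therefore dominates $D_{11}(T)$, which oscillates with unbounded amplitude. So the determinant vanishes for arbitrarily large $T$. At such a horizon some $z\ne0$ is mapped to zero, and $z$ is not constant because constant profiles are preserved. For small $\delta>0$, the profile $\frac12\mathbf 1+\delta z$ starts in disagreement and ends in exact consensus.

## V. Conclusion

The existence, convergence and consensus results of [1] have counterparts on every directed network, for any number of issues, provided the angles in each component sum to at most a right angle. For two or more issues this bound cannot be raised.

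On graphs outside the scope of Corollary 1, condition (3) is only shown to be sufficient, and the exact threshold remains open. Semidefinite weights, time-varying weights and feedback strategies are not covered.

## Appendix

### A1. Proof of Proposition 1 and Remark 2

For fixed controls of the other agents, $J^i$ is a strictly convex quadratic functional of $u^i$. Its minimizer is characterized by the Euler–Lagrange equation and the natural boundary condition $\dot x^i(T)=0$. Together, these conditions give (2).

Put $y=x-x_0$, so that $\ddot y=Qy+Lx_0$. The solutions with $\dot y(T)=0$ are

$$
y(t)=C(T-t)y(T)+D(T-t)Lx_0.
$$

Hence the equilibria correspond to the solutions $y(T)$ of

$$
C(T)y(T)=-D(T)Lx_0. \tag{6}
$$

The eigenvalues of $C(T)$ are $\cosh(T\sqrt\lambda)$, where $\lambda$ ranges over the eigenvalues of $Q$. These can vanish only for negative $\lambda$, which proves (i).

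For (ii), let $\omega=\pi/2T$ and $\ell'Q=-\omega^2\ell'$ with real $\ell\ne0$. Then $\ell'C(T)=0$ and $\ell'D(T)=\omega^{-2}\ell'$. Thus (6) forces $\ell'Lx_0=0$. We have $\ell'L\ne0$, since otherwise the positive semidefinite matrix $K$ would have the eigenvalue $-\omega^2$. As $C(T)$ is singular, a solution of (6) is never unique.

For Remark 2, let $a=\max_i x_0^i$ and $\varphi(t)=\cos((T-t)/T)>0$. Suppose that $b=\max_{i,t}(x^i(t)-a)/\varphi(t)$ is positive. It is attained at some $(i,t)$ with $t>0$, and there (2) gives $\ddot x^i(t)\ge0$. The nonpositive function $f=x^i-a-b\varphi$ then satisfies $f(t)=\dot f(t)=0$ and $\ddot f(t)>0$, also when $t=T$. This is impossible. The lower bound follows by changing signs. ∎

### A2. Three geometric lemmas

**Lemma 1.** *(a) Let $A$ be symmetric positive definite, $|v|=1$ and $\theta(A)\le r\le\pi/2$. If $v'y\ge|y|\sin r$, then $v'Ay\ge0$. The inequality is strict if $y\ne0$ and $r>\theta(A)$.*

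*(b) If nonzero vectors $a,b$ make an angle $\phi<\pi/2$, there is a symmetric positive definite $A$ with $Aa=b$ and $\theta(A)\le\phi$.*

*Proof.* (a) The matrix $B=2A/(\lambda_{\max}+\lambda_{\min})$ differs from $I$ by $\sin\theta(A)$ in spectral norm. Hence $v'By\ge|y|(\sin r-\sin\theta(A))$.

(b) Let $\hat b$ be the orthogonal projection of $a$ on the line through $b$. Then $|\hat b-a|=|a|\sin\phi$, so there is a symmetric orthogonal $H$ (a reflection or $I$) with $(\sin\phi)Ha=\hat b-a$. Take $A=(|b|/|\hat b|)(I+H\sin\phi)$. ∎

The next lemma is the polyhedral case of [10, Theorem 2]. For completeness we prove it in Gaussian form, using a Voronoi argument of the kind introduced by Linhart [11]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

**Lemma 2.** *Let $\mathcal A$ be a finite nonempty set of nonzero vectors, and let $\mathcal C=\{v:v'a\ge0\text{ for all }a\in\mathcal A\}$. Define $r\in[0,\pi/2]$ by letting $\sin r$ be the distance from $0$ to the convex hull of the vectors $a/|a|$. Then $\gamma(\mathcal C)\le r/\pi$. If $r>0$, some unit vector $v$ satisfies $v'a\ge|a|\sin r$ for all $a\in\mathcal A$.*

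*Proof.* Normalize the vectors of $\mathcal A$. If $r=0$, then $\mathcal C$ lies in a hyperplane. Otherwise write the point of the convex hull nearest to $0$ as $v\sin r$, with $|v|=1$. Then $v'a\ge\sin r$ on $\mathcal A$, and $v\sin r$ is a convex combination of those $a$ for which equality holds. If $r=\pi/2$, the measure bound holds because $\mathcal C$ lies in a half-space.

Let $0<r<\pi/2$. Write the vectors for which equality holds as $v\sin r-e_l\cos r$, with distinct unit vectors $e_l\perp v$. The convex hull of the $e_l$ contains $0$. Decompose a standard Gaussian vector as $\xi v+y$ with $y\perp v$, and put $Y=\max_l e_l'y\ge0$. Membership in $\mathcal C$ implies $Y\le\xi\tan r$.

We claim that $\Pr(Y\ge t)\ge\Pr(|\zeta|\ge t)$ for $t\ge0$, where $\zeta$ is standard normal. The events $V_l=\{e_l'y=Y\}$ partition the probability space up to null sets. Write $y=\alpha e_l+w$ with $w\perp e_l$. Then $V_l$ is the event

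$$
\alpha\ge\alpha_l(w):=\max_{k\ne l}\frac{e_k'w}{1-e_k'e_l}.
$$

On this event $Y=\alpha$, so $\alpha_l(w)\ge0$. For any $b,t\ge0$,

$$
\Pr(\alpha\ge\max\{b,t\})\ge2\Pr(\alpha\ge t)\Pr(\alpha\ge b),
$$

because both probabilities on the right are at most $1/2$. Conditioning on $w$ gives

$$
\Pr(V_l\cap\{Y\ge t\})\ge\Pr(|\zeta|\ge t)\Pr(V_l).
$$

Summing over $l$ proves the claim.

Since $\xi$ and $Y$ are independent, we get $\gamma(\mathcal C)\le\Pr(|\zeta|\le\xi\tan r)$, with $\zeta$ independent of $\xi$. This is the Gaussian measure of a planar wedge of opening $2r$, namely $r/\pi$. ∎

**Lemma 3.** *Let $(z^i)_{i\in S}$ be a nonempty finite family in $\mathbb R^d$, and let $\vartheta_i\in[0,\pi/2)$ have sum at most $\pi/2$.*

*(a) For each $c\ne0$ there are a point $p$ of the family, a unit vector $v$ and $r\in(0,\pi/2]$ such that $r\ge\vartheta_i$ whenever $z^i=p$, and*

$$
v'c\ge|c|\sin r,\qquad v'(p-z^j)\ge|p-z^j|\sin r\quad(j\in S).
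$$

*(b) If the $z^i$ are not all zero, there are a nonzero point $p$ of the family, a unit vector $v$ and $r\in(0,\pi/2]$ such that $r>\vartheta_i$ whenever $z^i=p$, and*

$$
v'p\ge|p|\sin r,\qquad v'(p-z^j)\ge|p-z^j|\sin r\quad(j\in S).
$$

*Proof.* For each distinct point $p$ of the family, put $\vartheta_p=\max\{\vartheta_i:z^i=p\}$. Then $\sum_p\vartheta_p\le\pi/2$.

(a) Let $\mathcal C_p$ and $r_p$ be given by Lemma 2 for the set $\{c\}\cup\{p-z^j:z^j\ne p\}$. Choosing $p$ to maximize $v'p$ shows that these cones cover the half-space $\{v:v'c\ge0\}$. Hence $\sum_p r_p\ge\pi/2$. Some $p$ must therefore have both $r_p>0$ and $r_p\ge\vartheta_p$, and Lemma 2 supplies $v$.

(b) If all nonzero points lie on one ray from $0$, take the farthest point $p$, with $v=p/|p|$ and $r=\pi/2$. Otherwise apply Lemma 2, for each $p\ne0$, to $\{p\}\cup\{p-z^j:z^j\ne p\}$. The resulting cones cover $\{v:\max_j v'z^j>0\}$. This set contains two different open half-spaces bounded by hyperplanes through $0$, so its measure exceeds $1/2$. Hence $\sum_p r_p>\pi/2$, and some $p$ has $r_p>\vartheta_p$. ∎

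### A3. Proof of Theorem 1

The matrix $Q$ is block triangular with respect to the strongly connected components. Its diagonal block for the component $S$ is

$$
(Q_Sz)^i=\sum_{j\in\eta_i\cap S}W_{ij}(z^i-z^j)+\sum_{j\in\eta_i\setminus S}W_{ij}z^i+K_iz^i,\qquad i\in S.
$$

*Step 1: nonpositive eigenvalues.* Suppose that $(Q_S+\mu I)z=0$ with $\mu\ge0$ and real $z\ne0$. Apply Lemma 3(b) with $\vartheta_i=\theta_i$, and let $S_p=\{i\in S:z^i=p\}$. For $i\in S_p$,

$$
0=\sum_{j\in\eta_i\cap S}v'W_{ij}(p-z^j)+\sum_{j\in\eta_i\setminus S}v'W_{ij}p+v'K_ip+\mu v'p.
$$

By Lemma 1(a), every term is nonnegative, and it is positive unless its weight or its vector is zero. Thus $\mu=0$, no agent of $S_p$ is stubborn, and no edge leaves $S_p$. Strong connectivity gives $S_p=S$.

Consequently, $Q$ has no negative eigenvalue, and $Q_S$ is nonsingular unless $S$ is free. For free $S$, the kernel of $Q_S$ consists of the constant profiles $\mathbf 1\otimes c$.

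*Step 2: the zero eigenvalue is semisimple.* Let $S$ be free, and suppose that $Q_Sz=\mathbf 1\otimes c$ with $c\ne0$. Apply Lemma 3(a) to the vector $-c$. For an agent with $z^i=p$, Lemma 1(a) gives $v'(Q_Sz)^i\ge0$, whereas $v'c<0$. This contradiction shows that $\ker Q_S\cap\operatorname{ran}Q_S=\{0\}$.

Let $F$ be the union of the free components and $U=N\setminus F$. Then

$$
Q=\begin{bmatrix}Q_F&0\\ *&Q_U\end{bmatrix},
$$

where $Q_F$ is block diagonal and $Q_U$ is nonsingular. It follows that

$$
\operatorname{ran}Q=\operatorname{ran}Q_F\times\mathbb R^{d|U|},\qquad \mathbb R^{nd}=\ker Q\oplus\operatorname{ran}Q. \tag{7}
$$

Since $K$ vanishes on $F$, the range of $Q$ contains that of $K$, and hence also that of $L=Q-K$.

*Step 3: the trajectory.* Condition (4) says that $x_0-\bar x$ lies in $\operatorname{ran}Q$ and solves $Q(x_0-\bar x)=Lx_0$. By Step 2 this determines $\bar x$ uniquely. Proposition 1(i) gives a unique equilibrium, and (5) satisfies (2) by substitution.

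On $\operatorname{ran}Q$, the spectrum of $Q$ avoids $(-\infty,0]$. The principal square root $H$ of this restriction has its spectrum in the open right half-plane. Therefore, on $\operatorname{ran}Q$,

$$
C(T)^{-1}=2e^{-TH}(I+e^{-2TH})^{-1}\longrightarrow0,
$$

which proves (i).

*Step 4: consensus.* For free $S$, let $\mathbf 1\otimes c_S$ be the projection of $(x_0^i)_{i\in S}$ on $\ker Q_S$ along $\operatorname{ran}Q_S$. By (4) and (7), this is the restriction of $\bar x$ to $S$.

A constant profile $\mathbf 1\otimes c$ satisfies the first condition in (4) exactly when $K_i(c-x_0^i)=0$ for all $i$. It satisfies the second exactly when $c=c_S$ for all free $S$. This proves (ii).

Call each stubborn agent and each free component a *source*. At least one source exists, because some component has no outgoing edge. Different sources are disjoint, and $c_S=c$ if all members of $S$ start at $c$. So the values compared in (ii) can be prescribed independently, and they always coincide exactly when there is one source. Finally, an agent is reachable from all agents exactly when its component is the only one without outgoing edges. Having one source is therefore equivalent to the alternative in (iii). ∎

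### A4. Proof of Theorem 2

Let $\omega=\pi/2T$. By Proposition 1(ii), it suffices to construct weights and a profile $z\ne0$ with $Qz=-\omega^2z$.

Choose $\alpha_i\in(0,2\vartheta_i)$ with $\pi<\alpha_1+\dots+\alpha_m<2\pi$. In a fixed plane of $\mathbb R^d$, let $e_0,\dots,e_m$ be the unit vectors with polar angles

$$
0,\quad\alpha_1,\quad\alpha_1+\alpha_2,\quad\dots,\quad\alpha_1+\dots+\alpha_m.
$$

Every gap between cyclically consecutive directions is less than $\pi$. Hence $0$ is interior to their convex hull in the plane, and $\sum_i l_ie_i=0$ for some numbers $l_i>0$. Put $p_0=0$ and $p_{i+1}=p_i+l_ie_i$, so that $p_{m+1}=0$. Set $z^i=p_i$ for $1\le i\le m$. In particular, $z^1\ne0$.

For $i\le m$, we single out two weights of agent $i$:

$$
A_1=K_1,\quad A_i=W_{i,i-1}\ (i>1),\qquad B_i=W_{i,i+1}\ (i<m),\quad B_m=K_m.
$$

Set every other influence and stubbornness weight in the network equal to $I$. The equations $(Qz)^i+\omega^2z^i=0$ for $i>m$ form a strictly diagonally dominant system in the unknowns $z^i$, $i>m$. Let these entries be its solution.

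For $i\le m$, the equation $(Qz)^i+\omega^2z^i=0$ now reads

$$
A_i(l_{i-1}e_{i-1})+B_i(-l_ie_i)=f_i,
$$

where $f_i$ is a fixed vector. Let $b_i$ be the unit bisector of $e_{i-1}$ and $e_i$. It makes the angle $\alpha_i/2<\vartheta_i$ with each of them. For large $R$, the vector $Rb_i+f_i$ also makes an angle less than $\vartheta_i$ with $e_{i-1}$. Lemma 1(b) therefore gives positive definite $A_i$ and $B_i$, with angles less than $\vartheta_i$, such that

$$
A_i(l_{i-1}e_{i-1})=Rb_i+f_i,\qquad B_i(-l_ie_i)=-Rb_i.
$$

Each weight occurs in the equation of only one agent, so these choices are compatible. ∎

### A5. Proof of Theorem 3

By A3, $X\subseteq\operatorname{ran}Q$, so $Q|_X$ is invertible and $x_0-\bar x=(Q|_X)^{-1}Lx_0\in X$. The matrix $\mu(\mu I+Q)^{-1}$ is continuous for $\mu>0$. It tends to $I$ as $\mu\to\infty$ and, by (7), has a limit as $\mu\to0$. Hence $1\le M<\infty$.

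In the proofs of (i) and (ii), all operators are restricted to $X$. Write $\Phi(t)=C(T-t)C(T)^{-1}$.

*Proof of (i).* We use a contour argument of the type standard for sectorial operators [15]. Complexify $X$ with the norm $\|a+\mathrm ib\|=\max_\phi\|a\cos\phi+b\sin\phi\|$, which preserves the norms of real operators. Replacing $Q$ by $hQ$ and times by their quotients by $\sqrt h$, we may assume $h=1$. This does not change $M$.

For $\mu\ge0$, we have $\mu\|(\mu I+Q)^{-1}\|\le M$ and

$$
\|(\mu I+Q)^{-1}\|=\|Q^{-1}(I-\mu(\mu I+Q)^{-1})\|\le1+M.
$$

Adding these bounds gives $\|(\mu I+Q)^{-1}\|\le3M/(1+\mu)$.

Put $\varepsilon=1/(13M)$. For $s=\sigma+\mathrm i\omega$, write $\rho=\sqrt{1+\omega^2}$. If $0\le\sigma\le\varepsilon\rho$, then

$$
|s^2+\omega^2|\le\varepsilon(2+\varepsilon)\rho^2\le\frac{\rho^2}{6M}.
$$

A Neumann series around $Q+\omega^2I$ gives $\|(s^2I-Q)^{-1}\|\le6M/\rho^2$. Thus the spectrum of $\sqrt Q$ lies to the right of the curve $\Gamma$ given by $\sigma=\varepsilon\rho$. This curve lies in the sector $\Sigma=\{\sigma\ge\varepsilon|\omega|\}$.

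Let $f$ be holomorphic in $\sigma>0$ and tend to zero at infinity in $\Sigma$. With $\Gamma$ oriented downward, Cauchy's formula gives

$$
f(\sqrt Q)=\frac1{2\pi\mathrm i}\int_\Gamma f(s)(s^2I-Q)^{-1}\,2s\,ds.
$$

On $\Gamma$ we have $|s|\le\sqrt{1+\varepsilon^2}\,\rho$ and $|ds|\le\sqrt{1+\varepsilon^2}\,|d\omega|$. Therefore

$$
\|f(\sqrt Q)\|\le2M\int_{-\infty}^{\infty}|f(\varepsilon\rho+\mathrm i\omega)|\,\frac{d\omega}{\rho}. \tag{8}
$$

Fix $0<t\le T$, the case $t=0$ being trivial. Then $\Phi(t)=g(\sqrt Q)$, where

$$
g(s)=\frac{e^{-ts}+e^{-(2T-t)s}}{1+e^{-2Ts}}.
$$

In $\Sigma$, the denominator has modulus at least $\varepsilon$. Indeed, its real part is at least $1$ if $T|\omega|\le\pi/4$, and otherwise its modulus is at least $1-e^{-\pi\varepsilon/2}\ge\varepsilon$. Hence

$$
|g|\le\frac2\varepsilon e^{-t\sigma},\qquad |g-1|\le\frac{2t|s|}{\varepsilon},
$$

where the second bound follows by integrating $|\partial_tg|\le2|s|/\varepsilon$.

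Suppose first that $\varepsilon t\ge1$. On $\Gamma$ we have $e^{-t\sigma}\le e^{-\varepsilon t/2}e^{-|\omega|/2}$, so (8) gives

$$
\|\Phi(t)\|\le208M^2e^{-\varepsilon t/2}.
$$

Now suppose that $\varepsilon t<1$. We compare $g$ with $q(s)=(1+t^2s^2)^{-1}$, for which $\|q(\sqrt Q)\|\le M$. In $\Sigma$,

$$
|1+t^2s^2|\ge(1+t^2|s|^2)\cos(\arg s)\ge\frac\varepsilon2(1+t^2|s|^2).
$$

Thus $|q|\le2/(\varepsilon(1+t^2\omega^2))$ and $|q-1|\le t|s|/\varepsilon$. Split the integral in (8), with $f=g-q$, into two parts.

- Where $t\rho\le1$, we have $|g-q|\le4t\rho/\varepsilon$ and $|\omega|\le1/t$. This part contributes at most $8/\varepsilon$.
- Where $t\rho>1$, we use $1/\rho<t$ and bound $g$ and $q$ separately. This part contributes at most
$$
\frac{2t}{\varepsilon}\int_{-\infty}^\infty\Big(e^{-\varepsilon t|\omega|}+\frac1{1+t^2\omega^2}\Big)d\omega=\frac4{\varepsilon^2}+\frac{2\pi}{\varepsilon}.
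$$

The total is at most $6/\varepsilon^2$. Therefore

$$
\|\Phi(t)\|\le M+\frac{12M}{\varepsilon^2}\le2029M^3\le c_0M^3e^{-\varepsilon t/2}.
$$

Undoing the rescaling gives, in both cases,

$$
\|\Phi(t)\|\le c_0M^3e^{-t/(26M\sqrt h)}, \tag{9}
$$

and (i) follows from (5).

*Proof of (ii).* We first show that $X=\operatorname{ran}L$. If $K=kI$, then $Q$ commutes with $L$, and this is clear.

If agent $1$ is a leader, apply A3 to the same network with $K=0$. That network still satisfies (3), and its only free component is $\{1\}$. By (7), $\operatorname{ran}L=\{z:z^1=0\}$, which is $Q$-invariant.

In both cases, $x_0-\bar x=Q^{-1}Lx_0$ therefore ranges over all of $X$. Since $\ddot\Phi=Q\Phi$, $\Phi(0)=I$ and $\dot\Phi(T)=0$, integration by parts gives

$$
Q^{-1}=\Phi(T)Q^{-1}+\int_0^Tt\,\Phi(t)\,dt.
$$

By (9), $h\le h\|\Phi(T)\|+c_0M^3T^2/2$. Choosing $x_0-\bar x$ to attain the norm of $\Phi(T)$ proves (ii).

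*Proof of (iii).* Return to the whole space $\mathbb R^{nd}$. Let $(\mu I+Q)z=\mu f$ with $\mu>0$ and $z\ne0$, and let $c$ be an entry of $z$ of maximal length.

For scalar weights, take an agent $i$ with $z^i=c$ and put $v=c/|c|$. Then $v'(Qz)^i\ge0$, so $\|z\|=v'z^i\le v'f^i\le\|f\|$. Thus $M=1$.

If all $\theta_i\le\pi/2n$, apply Lemma 3(a) to this $c$, with $S=N$ and $\vartheta_i=\pi/2n$. (Here $n\ge2$, since $E\ne\emptyset$.) We obtain $r\ge\pi/2n$ and

$$
v'p\ge v'c\ge|c|\sin r\ge|p|\sin r.
$$

For an agent with $z^i=p$, Lemma 1(a) gives $v'(Qz)^i\ge0$. Hence

$$
\|f\|\ge v'f^i\ge v'p\ge\|z\|\sin(\pi/2n).
$$

Finally, $\sin(\pi/2n)\ge1/n$. ∎
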